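\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Universal Dynamics of RMSProp and Adam on Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that RMSProp and autonomous Adam, applied to positive-definite quadratic losses, approximate every smooth dynamical system. Fix the momentum $\alpha\in[0,1)$, the memory decay $\beta\in(0,1)$, and a ratio of learning rate to stability threshold exceeding $\bigl[(1+\alpha)(1+\beta)/(2(\alpha+\beta))\bigr]^2$. For any diffeomorphism of a closed manifold there is a Hessian for which an iterate of the optimizer has an attracting invariant copy of the manifold, and acts on it as closely to the diffeomorphism as we wish. Any one-parameter family of diffeomorphisms is obtained in the same way from a single Hessian by varying the learning rate. Attracting tori of all dimensions, all uniformly hyperbolic attractors, and infinitely many coexisting sinks therefore occur. For RMSProp with $\beta$ near one, the required ratio is about $1+(1-\beta)$. We prove that this margin is optimal up to a constant factor: below $1+(1-\beta)/1000$, in every dimension, orbits accumulate only on points of period at most two.
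\end{abstract}

\noindent\textbf{Keywords.} RMSProp, Adam, universal dynamics, invariant manifolds, strange attractors, Newhouse phenomenon.

\section{Introduction}

Suppose that we wish to minimize
\begin{equation}\label{eq:loss}
L(x)=\tfrac12x^\top Ax,\qquad x\in\R^d,
\end{equation}
where $A$ is symmetric and positive definite (SPD). Gradient descent is then a linear iteration, and the spectrum of $A$ determines its behavior. RMSProp~\cite{TH} divides each component of the gradient by the root mean square of its recent values, and Adam~\cite{KB} also adds momentum. These methods are nonlinear even for the loss~\eqref{eq:loss}, so any complicated motion they show here comes from the optimizer itself.

RMSProp converges to the minimizer when the learning rate $h$ is below an explicit threshold $h_*$~\cite{DHSE}. Loh, Mireles-James, Xu and Tao~\cite{LMXT} prove that for $h>h_*$ the minimizer is unstable, all orbits enter a compact trapping region, and period-two orbits exist. Their computations find much more in this region, including invariant circles and two-tori, coexisting attractors, and apparently chaotic motion. They ask which kinds of dynamics occur there, propose a rigorous study of what they observe, and suggest that Adam behaves similarly.

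The answer given here is that, up to arbitrarily small error, all kinds occur. That is, \textit{every smooth one-parameter family of maps is approximated, with any number of derivatives, by a rescaled iterate of the optimizer on one quadratic loss, with the learning rate as the parameter}. The directions transverse to the simulated system are strongly contracted, so its attractors are attractors of the optimizer. We obtain tori of every dimension, every uniformly hyperbolic strange attractor, and losses for which infinitely many attracting periodic orbits coexist. For RMSProp the simulation can be reached from an open set of starting points with the usual initial memory $v_0=0$.

We choose only the matrix $A$ and its size. The hyperparameters may be prescribed, and so may the ratio $h/h_*$, provided that it exceeds
\begin{equation}\label{eq:rhostar}
\rho_*=\left(\frac{(1+\alpha)(1+\beta)}{2(\alpha+\beta)}\right)^2 .
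\end{equation}
Here $\beta$ is the memory decay and $\alpha$ is the momentum, with $\alpha=0$ for RMSProp. For the value $\beta=0.98$ used in~\cite{LMXT} we have $\rho_*\approx1.0205$. For Adam's defaults $(\alpha,\beta)=(0.9,0.999)$ we have $\rho_*\approx1.00005$.

Some margin above $h_*$ is necessary. For RMSProp with $\beta$ near one and $h\le(1+(1-\beta)/1000)h_*$, we prove that every orbit, for every $A$, accumulates only on points of period at most two. Since $\rho_*-1\sim1-\beta$, the whole transition from period-two motion to universality takes place on this scale.

The proof views the coordinates of the optimizer as units of a network with coupling matrix $A$. Two suitably coupled units have an attracting orbit of long period, which serves as a clock. Further units turn the clock into arbitrary periodic signals. These signals drive units near a fold bifurcation, which obey a system of Riccati equations and evaluate a given polynomial map once per period. Information in this network flows one way, whereas a Hessian is symmetric. We restore symmetry by replacing each unit by many synchronized copies.

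Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:map} defines the maps, and Section~\ref{sec:results} states the universality theorem and derives its consequences. Sections~\ref{sec:forcing}--\ref{sec:hessian} contain its proof. Section~\ref{sec:below} treats learning rates near $h_*$, and Appendix~\ref{app:zero} treats zero initial memory.

\section{Related work and motivation}\label{sec:related}

\subsection{Optimizers beyond the stability threshold}

Cohen et al.~\cite{Cohen22,Cohen25} observe that adaptive methods oscillate at an edge of stability during training, and model their time-averaged motion by central flows. The rigorous results we know about the oscillations themselves concern short cycles and bounds. Bock and Wei\ss~\cite{BW} find two-cycles of Adam. Fong and Yang~\cite{FY} prove that a directional curvature is driven toward the stability boundary, and exhibit cycles of periods two and four. The closest work is~\cite{LMXT}, where the tori and chaotic attractors are found numerically. Chaos has been proved for gradient descent on multiscale losses~\cite{KT}, where it originates in the loss.

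\subsection{Universal dynamics}

Approximating arbitrary maps by rescaled iterates is the notion of universality studied by Turaev~\cite{Turaev}. Realization theorems in which the dimension may grow are known for competing species~\cite{Smale}, potential wells~\cite{Tao}, the Euler equations~\cite{TdL}, and learning in matrix games~\cite{AFP}. Here the nonlinearity is fixed and acts on each coordinate separately, and the only freedom is a symmetric matrix with spectrum in a prescribed interval.

Several ideas in the proof have precedents. Branicky~\cite{Branicky} iterates maps by clocked differential equations. \v S\'ima and Orponen~\cite{SO} use a clock and graded weights to simulate asymmetric networks by symmetric ones. Lemma~\ref{lem:program} follows the approach of control on diffeomorphism groups~\cite{AC}, and its use of registers and a squaring operation follows Kidger and Lyons~\cite{KL}.

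\section{RMSProp and Adam as dynamical systems}\label{sec:map}

Products, quotients and square roots of vectors are componentwise. We write $|\cdot|$ for the maximum norm and measure derivatives in the associated operator norms. A \emph{polydisc} is a closed complex ball about the origin in this norm. Throughout, $h,\epsilon>0$, $0\le\alpha<1$, $0<\beta<1$ and $\delta=1-\beta$.

\subsection{The map}

Autonomous Adam, that is, Adam without bias correction, is the map $F_h(x,m,v)=(x',m',v')$ with
\[
m'=\alpha m+(1-\alpha)Ax,\qquad v'=\beta v+\delta(Ax)^2,\qquad x'=x-\frac{h\,m'}{\sqrt{v'}+\epsilon}.
\]
For $\alpha=0$ this is RMSProp, and we omit the variable $m$. The phase space thus has dimension $\bar d=2d$ for RMSProp and $\bar d=3d$ otherwise. The stability threshold of the origin is
\[
h_*=\frac{2\epsilon(1+\alpha)}{(1-\alpha)\lambda_{\max}(A)}.
\]

\subsection{Normalized coordinates}

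The involution $\sigma(x,m,v)=(-x,-m,v)$ commutes with $F_h$. Put $g=Ax/\epsilon$, and replace $m$ and $v$ by $-\frac{1+\alpha}{1-\alpha}m/\epsilon$ and $v/\epsilon^2$. Then $\sigma\circ F_h$ becomes the map $G_B$ given by
\begin{equation}\label{eq:network}
m'=(1+\alpha)g-\alpha m,\qquad v'=\beta v+\delta g^2,\qquad o=\frac{m'}{1+\sqrt{v'}},\qquad g'=-g+Bo+I,
\end{equation}
where
\begin{equation}\label{eq:B}
I=0,\qquad B=\frac{h(1-\alpha)}{\epsilon(1+\alpha)}A,\qquad\lambda_{\max}(B)=\frac{2h}{h_*}.
\end{equation}
Even iterates of $G_B$ represent the same iterates of $F_h$.

During the construction we allow any real matrix $B$ and any input vector $I$, and call~\eqref{eq:network} a \emph{network}. Its $i$th \emph{unit} has state $(g_i,m_i,v_i)$, output $o_i$, self-weight $B_{ii}$, and input $I_i+\sum_{j\ne i}B_{ij}o_j$.

\subsection{Equilibria of one unit}

For $0<\theta<1$ put $t=\theta/(1-\theta)$ and $u(\theta)=(t,t,t^2)$. A unit with self-weight $\lambda$ and constant input $2t-\lambda\theta$ has the equilibrium $u(\theta)$, with output $\theta$. Define
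\[
M(\kappa)=\frac{(1+\alpha)\kappa}{\kappa+\alpha},\qquad H(\kappa)=\frac{\delta\kappa}{\kappa-\beta},\qquad K_\theta=(1-\theta)(M-\theta H).
\]
In the linearization, a perturbation $\kappa^k$ of $g$ produces the output $K_\theta(\kappa)\kappa^k$. The transfer functions from the input to $g$ and to $o$ are therefore $1/(\kappa+1-\lambda K_\theta)$ and $K_\theta/(\kappa+1-\lambda K_\theta)$. The characteristic polynomial is
\begin{equation}\label{eq:chi}
\chi(\kappa)=(\kappa+1)(\kappa+\alpha)(\kappa-\beta)-\lambda(1-\theta)\kappa\bigl[(1+\alpha)(\kappa-\beta)-\theta\delta(\kappa+\alpha)\bigr],
\end{equation}
with one root at zero discarded when $\alpha=0$. We call an equilibrium or periodic orbit \emph{stable} if its multipliers lie in the open unit disk.

\begin{lemma}[Types of units]\label{lem:units}
\leavevmode
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For small $\theta$, the equilibrium is stable if $\lambda=1$ (a \emph{relay}) or $\lambda=2/(1-\theta)$ (a \emph{source}). A source has input zero.
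\item For small $\theta$ and $\lambda=2/(1-\theta)^2$ (a \emph{register}), the multiplier $1$ is simple and the others lie in the open unit disk.
\item The equilibrium is stable whenever $\lambda(1-\theta)$ is positive and below a constant depending only on $\alpha,\beta$.
\item Let $\theta_*=\frac{(1-\alpha)(1-\beta)}{(1+\alpha)(1+\beta)}$. For nonreal $\kappa$ near $1$ there are parameters $(\lambda,\theta)$, real analytic in $\kappa$ and tending to $(2\rho_*,\theta_*)$ as $\kappa\to1$, for which $\chi$ has roots $\kappa,\bar\kappa,\alpha\beta/|\kappa|^2$ (an \emph{oscillator}). For $\kappa=e^{i\omega}$, the residue $\varrho$ at $\kappa$ of the transfer function from input to output satisfies $\varrho/|\varrho|\to-i$ as $\omega\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $\theta=0$ the roots are $\beta,\pm i\sqrt\alpha$ for $\lambda=1$, and $\beta,\alpha,1$ for $\lambda=2$. Moreover $\chi(1)=(1+\alpha)\delta\,(2-\lambda(1-\theta)^2)$ is positive for a source and zero for a register. This proves (i) and (ii). In (iii) the roots are near $-1,-\alpha,\beta$. The first solves $\kappa+1=\lambda K_\theta(\kappa)$, and it exceeds $-1$ because $M(-1)\ge1>H(-1)>0$.

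For (iv), set $P_1=\lambda(1-\theta)$ and $P_2=\delta\theta P_1$. Then
\[
\chi(\kappa)=\kappa^3+\bigl[1+\alpha-\beta-(1+\alpha)P_1+P_2\bigr]\kappa^2+\bigl[\alpha-\beta-\alpha\beta+(1+\alpha)\beta P_1+\alpha P_2\bigr]\kappa-\alpha\beta .
\]
Since $\alpha+\beta>0$, the two middle coefficients are an invertible affine function of $(P_1,P_2)$. The polynomial $(\kappa-1)^2(\kappa-\alpha\beta)$ corresponds to
\[
P_1=\frac{(1+\alpha)(1+\beta)}{\alpha+\beta},\qquad P_2=\frac{(1-\alpha)\delta^2}{\alpha+\beta},
\]
that is, to $(\lambda,\theta)=(2\rho_*,\theta_*)$. This gives the parameters. Finally, $2i\varrho\sin\omega$ tends to $(1-\theta_*)^2(1+\alpha)\delta/(1-\alpha\beta)>0$.
\end{proof}

\section{Universality and its consequences}\label{sec:results}

\begin{theorem}[Universality]\label{thm:main}
Fix $h,\epsilon,\alpha,\beta$ and $\rho>\rho_*$. Let $f\colon\R\times\R^n\to\R^n$ be of class $C^\ell$, and let $\eta>0$. Then there are an SPD matrix $A$ with $h=\rho h_*$, an integer $N\ge1$, a number $\zeta\in(0,\eta)$, and invertible affine maps $\Lambda_a$ of $\R^{\bar d}=\R^n\times\R^{\bar d-n}$, analytic in $a\in[-1,1]$, such that $\Lambda_a([-1,1]^{\bar d})\subset\{v>0\}$ and the map
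\[
(a,\xi,y)\longmapsto\Lambda_a^{-1}\circ F^N_{(1+\zeta a)h}\circ\Lambda_a(\xi,y)-\bigl(f(a,\xi),0\bigr)
\]
has $C^\ell$ norm less than $\eta$ on $[-1,1]\times[-1,1]^{\bar d}$.
\end{theorem}

The estimate persists for all matrices sufficiently near $A$. Before proving the theorem, we use the classical graph transform to turn it into a statement about invariant manifolds.

\begin{corollary}[Attracting invariant manifolds]\label{cor:manifold}
Fix $h,\epsilon,\alpha,\beta$ and $\rho>\rho_*$. Let $\varphi_a$, $a\in[-1,1]$, be a smooth family of diffeomorphisms of a closed manifold $\mathcal M$, and let $\ell\ge1$, $\eta>0$. Then there are $A,N,\zeta$ as in Theorem~\ref{thm:main} and a $C^\ell$ family of embeddings $\iota_a$ of $\mathcal M$ into phase space such that
\[
F^N_{(1+\zeta a)h}\circ\iota_a=\iota_a\circ\widetilde\varphi_a,
\]
where $\widetilde\varphi$ is a family of diffeomorphisms within $\eta$ of $\varphi$ in $C^\ell([-1,1]\times\mathcal M)$. Each $\iota_a(\mathcal M)$ attracts a neighborhood exponentially under this iterate.
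\end{corollary}

\begin{proof}
Embed $\mathcal M$ in $(-1,1)^n$, and let $\Pi$ be the nearest-point projection from a small closed tubular neighborhood $U$. Choose a smooth $f$ with $f(a,\cdot)=\varphi_a\circ\Pi$ on $U$. Apply Theorem~\ref{thm:main} with $\ell+1$ derivatives and a small accuracy $\eta'$, and call the rescaled iterate $P_a$. It maps $\mathcal U=U\times[-1,1]^{\bar d-n}$ into its interior. Put $\Pi(\xi,y)=\Pi(\xi)$. The constants below are independent of $\bar d$ and $\eta'$.

Consider smooth families $\iota_a\colon\mathcal M\to\mathcal U$ with $\Pi\iota_a=\mathrm{id}$ and $C^{\ell+1}$ distance at most one from the inclusion. For such a family, $P\iota$ is $O(\eta')$-close to $(\varphi,0)$ in $C^{\ell+1}$. Hence $\widetilde\varphi=\Pi P\iota$ is a family of diffeomorphisms $O(\eta')$-close to $\varphi$, and $\mathcal G\iota=P\iota\widetilde\varphi^{-1}$ is again such a family.

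Let $d_\iota(z)=|z-\iota\Pi z|$. The fibers of $\Pi$ are convex and $f$ is constant on them, so $|Pz-P\iota\Pi z|\le\eta'd_\iota(z)$. Since $P\iota\Pi z$ lies in the image of $\mathcal G\iota$, we obtain
\[
d_{\mathcal G\iota}(Pz)\le O(\eta')\,d_\iota(z).
\]
Taking $z$ in the image of a second family shows that $\mathcal G$ is a contraction in $C^0$. By the Arzel\`a--Ascoli theorem its iterates converge in $C^\ell$ to an invariant family. The same inequality gives attraction.
\end{proof}

\begin{corollary}[Tori, strange attractors and sinks]\label{cor:attractors}
Fix $h,\epsilon,\alpha,\beta$ and $\rho>\rho_*$. Each of the following occurs for some SPD matrix $A$ with $h=\rho h_*$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item An iterate of $F_h$ has any prescribed finite number of disjoint attracting invariant tori of any prescribed dimension.
\item An iterate of $F_h$ has an attractor on which it is topologically conjugate to any prescribed uniformly hyperbolic attractor of a smooth diffeomorphism of a closed manifold.
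\item For some $h'$ in any prescribed neighborhood of $h$, the map $F_{h'}$ has infinitely many attracting periodic orbits.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $\varphi_a$ be the identity of a disjoint union of tori. For (ii), use structural stability: a uniformly hyperbolic attractor persists, up to topological conjugacy, under $C^1$-small perturbations~\cite[Chapter~18]{KH}. For (iii), use the theorem of Newhouse and Robinson~\cite{Newhouse,Robinson}: a $C^3$ family of surface diffeomorphisms that nondegenerately unfolds a homoclinic tangency of an area-contracting saddle contains a map with infinitely many sinks. Take a smooth family with this property. The hypothesis persists under $C^4$-small perturbations of the family, so it holds for $\widetilde\varphi$. Attractors in $\iota_a(\mathcal M)$ are attractors in phase space, since this manifold attracts a neighborhood exponentially.
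\end{proof}

Part (ii) covers Smale--Williams solenoids, Plykin attractors and hyperbolic toral automorphisms. In particular, the optimizer has attractors of positive topological entropy with any number of expanding directions.

\section{Periodically forced registers}\label{sec:forcing}

We now fix $\rho>\rho_*$ and several constants for the proof of Theorem~\ref{thm:main}. Choose $\theta_0$ so small that Lemma~\ref{lem:units}(i),(ii) hold on $(0,\theta_0]$ and $\lambda_0=2/(1-\theta_0)^2<2\rho$. All registers operate near $u(\theta_0)$, with self-weight $\lambda_0$ and equilibrium input $I_0$. By Lemma~\ref{lem:units}(iii), choose $\theta_1$ near one so that self-weight $2\rho$ is stable at $u(\theta_1)$, and choose $b\in(0,1)$ so that self-weight $b$ is stable at every $u(\theta)$.

Using adapted norms, choose $r<1$, $C_0>0$, and open complex neighborhoods $\mathcal N_0,\mathcal N_1,\mathcal N_*$ of $u(\theta_0),u(\theta_1),u(\theta_*)$ as follows. On each of them $\Re v,\Re v'>0$, and every product of $k$ Jacobians of a unit with self-weight $b$, taken at points of that neighborhood, has norm at most $C_0r^k$. On $\mathcal N_0$ the same holds for self-weight $1$. An orbit segment of a network is \emph{tame} if each unit stays in a single one of these neighborhoods.

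\subsection{The Riccati limit}

A register sits at a fold, so its slow motion is quadratic. Let $C$ be the $q\times q$ matrix with zero diagonal and all other entries $-1$, and consider
\begin{equation}\label{eq:riccati}
\dot w=-w^2+Cw+J(t),\qquad w\in\C^q,\quad0\le t\le T .
\end{equation}

\begin{lemma}[Slow motion of registers]\label{lem:limit}
There are constants $c_1,c_2>0$ and a real eigenvector $e$ for the multiplier $1$ of a register with the following property. Put $\tau=T/N$, and at step $k$ give $q$ registers the inputs
\[
I_0\mathbf 1+(c_2/c_1)\,\tau\,C(o-\theta_0\mathbf 1)+c_2\tau^2J(k\tau).
\]
Write their states as $u(\theta_0)+\tau w_ie+\tau^{3/2}y_i$, with $y_i$ in the stable subspace. As $N\to\infty$, the first $N$ steps are eventually tame, the coordinates after $N$ steps tend to $(w(T),0)$, and the output $o(k)$ at step $k$ satisfies
\[
\max_{k<N}\bigl|(o(k)-\theta_0\mathbf 1)/(c_1\tau)-w(k\tau)\bigr|\to0,
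\]
where $w(t)$ solves~\eqref{eq:riccati}. This holds uniformly over compact sets of complex initial coordinates and continuous $J$ for which $w(t)$ exists on $[0,T]$.
\end{lemma}

\begin{proof}
The equilibrium $(t,t,t^2)$ requires the input $I(t)=2t-\lambda_0t/(1+t)$. At $t_0=\theta_0/(1-\theta_0)$ we have $I'=0$ and $I''>0$. Thus $e_0=(1,1,2t_0)$ is an eigenvector for the multiplier $1$. Write the state as $u(\theta_0)+se_0+y$, with $y$ in the stable subspace. The input $I_0+j$ then gives
\[
s'=s+\gamma j-\gamma_2s^2+O(|s|^3+|s||y|+|y|^2).
\]
Here $\gamma$ is the residue at $1$ of the transfer function to $g$, so $\gamma=(1+\alpha)\delta/\chi'(1)>0$. Substituting the curve of equilibria gives $\gamma_2=\gamma I''(t_0)/2>0$. Put
\[
e=e_0/\gamma_2,\qquad c_1=(1-\theta_0)^2/\gamma_2,\qquad c_2=1/(\gamma\gamma_2).
\]
While the scaled coordinates remain bounded, $o=\theta_0\mathbf 1+c_1\tau w+O(\tau^{3/2})$ and
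\[
w'=w+\tau\bigl(-w^2+Cw+J(k\tau)\bigr)+O(\tau^{3/2}),\qquad y_i'=L_sy_i+O(\tau^{1/2}),
\]
where $L_s$ has spectral radius less than one. The first equation is a consistent one-step scheme for~\eqref{eq:riccati}. Gronwall's inequality and the contraction of $L_s$ give both boundedness and convergence.
\end{proof}

\subsection{Evaluation of polynomial maps}

Below, $e_q$ is the last coordinate vector. The parameter $a$ enters only as a constant force, which will later let us identify it with a change of learning rate.

\begin{lemma}[Choice of the forcing]\label{lem:program}
Let $f(a,\xi)$ be a real polynomial map from $\C\times\C^n$ to $\C^n$. There is $q>n$ such that for all $R,\eta>0$ we can find $T$ and a real continuous $J_0$ with the following property. For $(a,w)$ in the polydisc of radius $R$, the time-$T$ map of~\eqref{eq:riccati} with $J=J_0+ae_q$ is defined and lies within $\eta$ of $w=(\xi,y)\mapsto(f(a,\xi),0)$.
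\end{lemma}

\begin{proof}
First allow two real piecewise constant controls $c(t),j(t)$ in
\begin{equation}\label{eq:control}
\dot w=-w^2+Cw+ae_q+c(t)w+j(t).
\end{equation}
Call a polynomial map \emph{reachable} if on every polydisc it is a uniform limit of solution maps of~\eqref{eq:control}. Compositions of reachable maps are reachable. Large controls over short times reach all real translations and positive diagonal scalings, and hence also the erasure $w_i\leftarrow0$.

Apply a positive diagonal scaling $D$, run~\eqref{eq:control} without controls for time $s\mu^2$, and apply $D^{-1}$. The result is the time-$s$ map of
\[
\dot w=\mu^2\bigl(-Dw^2+D^{-1}CDw+aD^{-1}e_q\bigr).
\]
For each of the following choices exactly one term survives as $\mu\to0$:
\[
\begin{array}{ll}
D_i=\mu,\ D_j=\mu^{-1},\text{ other entries }1:&w_i\leftarrow w_i-sw_j;\\[2pt]
D_q=\mu^2,\text{ other entries }\mu:&w_q\leftarrow w_q+sa;\\[2pt]
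D_i=\mu^{-2},\text{ other entries }\mu^{-1}:&w_i\leftarrow w_i/(1+sw_i),\text{ where }s|w_i|\le\tfrac12 .
\end{array}
\]
Using the first operation twice, through an erased auxiliary coordinate, we can add any real multiple of $w_j$ to $w_i$. Now copy $w_j$ to $w_i$, apply the third operation, subtract $w_j$, and divide by $s$. This sets $w_i$ to $-w_j^2/(1+sw_j)$, which tends to $-w_j^2$ uniformly on polydiscs as $s\to0$.

We can thus load $a$ and form constants, linear combinations and squares. By polarization we can also form products. With enough auxiliary coordinates we evaluate $f(a,\xi)$, copy it to the first $n$ coordinates, and erase the rest.

It remains to remove $c$. Approximating in $L^1$, we may assume that $c$ and $j$ are smooth and $c(0)=c(T)=0$. Then $w-c/2$ solves~\eqref{eq:riccati} with $J_0=j+c^2/4+Cc/2-\dot c/2$, and has the same endpoints as $w$.
\end{proof}

The matrix of the network in Lemma~\ref{lem:limit} is symmetric, with eigenvalues $\lambda_0+O(\tau)$. The two lemmas therefore give the following.

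\begin{proposition}[Forced universality]\label{prop:forced}
Let $f(a,\xi)$ be a real polynomial map and let $R,\eta>0$. For every sufficiently large $N$ there are a symmetric matrix with spectrum in $(0,2\rho)$, real inputs $I(k)+aI'$ for $0\le k<N$, and real affine coordinates $(\xi,y)$ with the following property. For $(a,\xi,y)$ in the polydisc of radius $R$, the first $N$ steps of the network are tame and end within $\eta$ of $(f(a,\xi),0)$.
\end{proposition}

\section{Attracting orbits of long period}\label{sec:clock}

The optimizer must generate the inputs $I(k)$ by itself. For this we use networks in which blocks of units act on later blocks without feedback.

\begin{definition}[Cascades and clocks]
A matrix $B$ is \emph{symmetrizable} if $DB$ is symmetric for some positive diagonal $D$. A \emph{cascade} is a network with constant inputs and block lower triangular matrix, whose diagonal blocks are symmetrizable with spectrum in $(0,2\rho]$. A \emph{clock of period $N$} is a cascade together with a stable tame periodic orbit of odd minimal period $N$.
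\end{definition}

Let $S$ be the shift on $N$-periodic sequences, $(Sg)_k=g_{k+1}$. Along an $N$-periodic orbit, $m$ and $v$ are determined by $g$, and
\begin{equation}\label{eq:periodic}
(S+1)g=B\,o[g]+I,\qquad o[g]=\frac{M(S)g}{1+\sqrt{H(S)(g^2)}}.
\end{equation}
The operators $M(S)$ and $H(S)$ are invertible, and so is $S+1$ when $N$ is odd.

\subsection{A clock with two units}

We will find the orbit near a resonant Neimark--Sacker bifurcation. The next lemma replaces the calculation of a resonant coefficient of high order.

\begin{lemma}[Isolated periodic points]\label{lem:finite}
Let $N$ be odd and let $B_0$ be a positive diagonal matrix. If $B$ is conjugate by a positive diagonal matrix to a matrix sufficiently near $B_0$, then for every constant $I$ the network has finitely many $N$-periodic points.
\end{lemma}

\begin{proof}
Periodic points give solutions $(g,o,W)$ of the polynomial system
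\[
(S+1)g=Bo+I,\qquad o\,(1+W)=M(S)g,\qquad W^2=H(S)(g^2).
\]
A bounded complex affine variety is finite, so suppose that the complex solutions are unbounded. They satisfy $|o|+|W|=O(1+|g|)$. Normalizing by $|g|$ and passing to a limit gives $g\ne0$ with
\begin{equation}\label{eq:infinity}
\bigl(B^{-1}(S+1)g\bigr)\,\bigl(H(S)(g^2)\bigr)=0
\end{equation}
componentwise. The existence of such a $g$ is a closed condition on invertible $B$, and it is invariant under diagonal conjugation. It is therefore enough to exclude it for $B=B_0$.

In that case each coordinate satisfies $(g_{k+1}+g_k)V_k=0$, where $V_k=\beta V_{k-1}+\delta g_k^2$. If $V$ never vanishes, then $g$ alternates in sign, so $g=0$ because $N$ is odd. Otherwise let $j<l$ be consecutive zeros of $V$. Then $g_k^2$ is constant for $j<k\le l$, and $0=V_l=(1-\beta^{l-j})g_l^2$. Again $g=0$.
\end{proof}

\begin{proposition}[Existence of clocks]\label{prop:clock}
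There is a clock of period $N$ for every sufficiently large odd $N$.
\end{proposition}

\begin{proof}
We couple an oscillator to a register, which supplies nonlinear damping. Put $\omega=\tau=2\pi/N$.

\emph{Step 1: The forced register.} Take $q=1$, $T=2\pi$ and $J=\frac14+ze^{it}+\bar ze^{-it}$ in~\eqref{eq:riccati}. Then $p=w-\frac12$ satisfies
\[
\dot p=-p-p^2+ze^{it}+\bar ze^{-it}.
\]
For small $z$ there is an attracting periodic solution near zero, analytic in $(z,\bar z)$. By time translation, its first Fourier coefficient has the form $z\psi(|z|^2)$. The first-order term of this coefficient is $p_1=z/(1+i)$. The second-order coefficients of $1$ and $e^{2it}$ are $p_0=-2|p_1|^2$ and $p_2=-p_1^2/(1+2i)$. The third-order coefficient of $e^{it}$ is $-2(p_0p_1+p_2\bar p_1)/(1+i)$. Hence
\[
\psi'(0)=\frac{4+2/(1+2i)}{2(1+i)^2}=-\frac15-\frac{11}{10}\,i .
\]
Write $z=e^{s+i\phi}$ and $\nu_0(s,\phi)=i\psi(e^{2s})$. Fix a small closed annulus on which $\partial_s\Re\nu_0>0$.

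Apply Lemma~\ref{lem:limit}, treating $z$ and $\bar z$ as independent complex parameters. By Cauchy's estimates the convergence includes derivatives. For large $N$ the forced register therefore has a stable tame $N$-periodic response, with output $o_2(k)$, and
\[
\Psi_N(z)=\frac1N\sum_{k=0}^{N-1}e^{-i\omega k}\,\frac{o_2(k)-\theta_0}{c_1\tau}\longrightarrow z\psi(|z|^2)
\]
in $C^1$ on the annulus. Also $\Gamma=e^{-i\omega}\varrho/|\varrho|\to-i$ by Lemma~\ref{lem:units}(iv). We fix an odd $N$ so large that $-\Gamma\Psi_N(z)/z$ is $C^1$-close to $\nu_0$.

\emph{Step 2: The coupling.} Let $\mu>0$ be small, and let $\nu$ range over a large fixed disk in $\C$. Take the oscillator with multiplier $\kappa=e^{i\omega}(1+\mu\nu)$ and equilibrium $u(\theta)$, and call its output $o_1$. To the equilibrium inputs of the oscillator and the register add, respectively,
\[
\frac{\mu^3}{|\varrho|}\cdot\frac{o_2-\theta_0}{c_1\tau}\qquad\text{and}\qquad c_2\tau^2\Bigl(\frac14+\frac{o_1-\theta}{\mu^2}\Bigr).
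\]
Then $B_{12},B_{21}>0$ and $B_{12}B_{21}=O(\mu)$. So $B$ is symmetrizable, its eigenvalues are near $2\rho_*$ and $\lambda_0$, and Lemma~\ref{lem:finite} applies.

Write the state of the oscillator as $u(\theta)+\mu^2\widehat u$. In these coordinates the map is analytic at $\mu=0$, and the oscillator is linear up to $O(\mu^2)$. Let $z$ be the component of $\widehat u$ for the multiplier $\kappa$, normalized to contribute $z+\bar z$ to $(o_1-\theta)/\mu^2$. By the definition of $\varrho$,
\[
z'=\kappa z+\mu\frac{\varrho}{|\varrho|}\cdot\frac{o_2-\theta_0}{c_1\tau}+O(\mu^2).
\]
Let $Y$ collect the remaining coordinates, and write the $N$th iterate as $P(z,Y)=(z_N,Y_N)$. At $\mu=0$ we have $z_N=z$, and Step 1 gives a stable fixed point of $Y\mapsto Y_N$, at which the third component of $\widehat u$, if present, is zero. By the implicit function theorem we can solve $Y_N=Y$ for $Y(z,\nu,\mu)$. With this choice of $Y$,
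\[
V(s,\phi,\nu,\mu):=\frac{\log(z_N/z)}{\mu N}=\nu+\Gamma\frac{\Psi_N(z)}z+O(\mu)
\]
in $C^1$. Thus $V=0$ has a solution $\nu=\nu(s,\phi)$ which is $C^1$-close to $\nu_0$. For this parameter the point $(z,Y)$ is $N$-periodic.

\emph{Step 3: Stability.} Since $\partial_s\Re\nu>0$, an intermediate level set of $\Re\nu$ is a closed curve $s=s(\phi)$. The function $\Im\nu$ is not constant on this curve, for otherwise one network would have infinitely many $N$-periodic points. Its derivative along the curve is $\det D\nu/\partial_s\Re\nu$. So there is a point with $\det D\nu>0$, and we choose it.

There the matrix $X=D_{(s,\phi)}V=-(D_\nu V)D\nu$ has positive determinant. It is close to $-D\nu_0$, whose eigenvalues are $-\partial_s\Re\nu_0<0$ and $0$. In the coordinates $((s,\phi),Y)$,
\[
DP=\begin{bmatrix}\mathrm{Id}+\mu NX_{11}&\mu NX_{12}\\X_{21}&X_{22}\end{bmatrix},\qquad X=X_{11}+X_{12}(\mathrm{Id}-X_{22})^{-1}X_{21}.
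\]
Uniformly on the annulus as $\mu\to0$, the blocks $X_{ij}$ are bounded and the spectral radius of $X_{22}$ is bounded away from one. By the Schur complement formula, two multipliers have the form $1+\mu N\gamma_j$, with $\gamma_1,\gamma_2$ within $o(1)$ of the eigenvalues of $X$, and the rest lie in the open unit disk. Hence $\gamma_1,\gamma_2$ are real and one of them is negative. Since
\[
\det(\mathrm{Id}-DP)=(\mu N)^2\det(\mathrm{Id}-X_{22})\det X>0,
\]
the other is negative too. The orbit is therefore stable. It is tame, and its minimal period is $N$ because $z$ turns by nearly $2\pi/N$ at each step.
\end{proof}

\subsection{Arbitrary periodic signals}

\begin{lemma}[Spanning by relays]\label{lem:span}
We can append relays moving in $\mathcal N_0$ to any clock of period $N$ so that the outputs and the constants span all real $N$-periodic sequences. The result is a clock, and the new multipliers have modulus at most $r^N$.
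\end{lemma}

\begin{proof}
The last sentence follows from the choice of $\mathcal N_0$. Among all such extensions, choose one for which the span $V$ has the largest dimension. Put $U=(S+1)^{-1}V$. Both spaces contain the constants.

A relay follows a periodic sequence $g$ near the constant $t_0$ when its input is $(S+1)g-o[g]$. Since relays are stable, this expression is a local diffeomorphism of $\R^N$ at $t_0$. If the input lies in $V$, we can append that relay. Then $o[g]\in V$ by maximality, and so $g\in U$. As $\dim U=\dim V$, every $g\in U$ near $t_0$ arises in this way. Thus
\begin{equation}\label{eq:closed}
o[g]\in V\qquad\text{for all }g\in U\text{ near }t_0 .
\end{equation}

Differentiating~\eqref{eq:closed} at constants gives $K_\theta(S)U\subset V$ for $\theta$ near $\theta_0$. Two values of $\theta$ give $M(S)U=V=H(S)U$. So $V$ is invariant under
\[
M(S)H(S)^{-1}=\frac{1+\alpha}\delta\bigl(1-(\alpha+\beta)(S+\alpha)^{-1}\bigr),
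\]
and hence under $S$. In particular $U=V$.

Next let $p(v)=1/(1+\sqrt v)$, take $g\in V$, and abbreviate $M(S),H(S)$ to $M,H$. The coefficient of $s^2$ in $o[t+sg]$ is
\[
tp'(t^2)\bigl[2(Mg)(Hg)+H(g^2)\bigr]+2t^3p''(t^2)(Hg)^2 ,
\]
and it lies in $V$. The ratio $t^2p''(t^2)/p'(t^2)=-\frac12-\frac t{1+t}$ is not constant, so two values of $t$ give $(Hg)^2\in V$. Hence $V$ is closed under squaring, and is an algebra containing the constants.

Suppose that $V$ failed to separate two times modulo $N$. By shift invariance, all outputs would have a common period properly dividing $N$. By~\eqref{eq:periodic} the orbit would have that period too, a contradiction. So $V$ separates points, and $V=\R^N$.
\end{proof}

The clock of Proposition~\ref{prop:clock} attracts very weakly. Theorem~\ref{thm:main} requires strong transverse contraction, which we obtain by counting periods.

\begin{lemma}[Strongly attracting clocks]\label{lem:strong}
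For every $\eta\in(0,1)$ there are clocks of arbitrarily large period whose multipliers all have modulus less than $\eta$.
\end{lemma}

\begin{proof}
Choose a real polynomial of one variable with a three-cycle on which its derivative vanishes. Apply Proposition~\ref{prop:forced} with $a=0$ and small error. For all $N\ge N_0$, the $N$-step map of the forced registers then has a tame three-cycle with multipliers smaller than $\eta$. We may assume $r^{N_0}<\eta$.

Given a clock of period $N\ge N_0$, append relays by Lemma~\ref{lem:span} and use them to drive these registers. We obtain a clock of period $3N$. The old multipliers are cubed, and the new ones are smaller than $\eta$. Starting from Proposition~\ref{prop:clock}, repeat this operation sufficiently often.
\end{proof}

\section{Construction of the Hessian}\label{sec:hessian}

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $B$ be the matrix of a cascade, with largest eigenvalue $2\rho$. Then $B$ is a limit of matrices $\widetilde B$ with positive spectrum and largest eigenvalue $2\rho$, each of which satisfies $d_i\widetilde B_{ij}=d_j\widetilde B_{ji}$ for some positive integers $d_i$. For each of them, the matrix
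\[
\widehat B_{(i,k),(j,l)}=\frac{\widetilde B_{ij}}{d_j}+b\,\mathbf 1_{i=j}\Bigl(\mathbf 1_{k=l}-\frac1{d_i}\Bigr),\qquad1\le k\le d_i,\quad1\le l\le d_j,
\]
is SPD with largest eigenvalue $2\rho$. It acts as $\widetilde B$ on vectors that are constant on each group $\{(i,k)\}_k$, and as multiplication by $b$ on vectors with sum zero on each group.
\end{lemma}

\begin{proof}
Let $D_j$ symmetrize the $j$th diagonal block. For block indices $i>j$, replace the zero block $B_{ji}$ by $\mu^{i-j}D_j^{-1}B_{ij}^\top D_i$. The resulting matrix $B_\mu$ tends to $B$ as $\mu\to0$, and it is symmetrized by $D=\operatorname{diag}(\mu^jD_j)$. Choose a rational positive diagonal matrix $D'$ with $D'^{-1}D$ near the identity. Then $D'^{-1}DB_\mu$ is symmetrized by $D'$, so its eigenvalues are real, and they are near those of $B$. Multiply it by a scalar near one to make the largest equal to $2\rho$, and clear the denominators of $D'$. The statements about $\widehat B$ follow from its formula.
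\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the following claim. For every real polynomial map $f$, $R\ge2$ and $\eta\in(0,1)$, there are an SPD matrix $\widehat B$ with largest eigenvalue $2\rho$, an integer $N$, and $\zeta\in(0,\eta)$ such that, in real affine coordinates depending holomorphically on $a$,
\begin{equation}\label{eq:goal}
\bigl|G^N_{(1+\zeta a)\widehat B}(\xi,y)-(f(a,\xi),0)\bigr|<\eta\qquad\text{for complex }|a|,|\xi|,|y|\le R .
\end{equation}
Moreover $\Re v>0$ along these orbit segments, so the iterate is holomorphic.

We use one observation repeatedly. If an analytic map has a fixed point with multipliers smaller than $\eta/(4R)$, then in suitably scaled real Jordan coordinates its derivative has norm less than $\eta/(2R)$. Now \emph{magnify} these coordinates, so that the polydisc of radius $R$ represents a very small neighborhood of the fixed point. The map sends this polydisc into the open polydisc of radius $\eta$. The effect of these coordinates on later blocks, over a fixed number of steps, tends to zero with increasing magnification.

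\emph{Step 1: The cascade.} Fix two sources, with distinct equilibria $u(\theta'),u(\theta'')$ in $\mathcal N_0$, and a unit with self-weight $2\rho$ at $u(\theta_1)$. By Lemma~\ref{lem:strong}, choose a clock with multipliers smaller than $\eta/(4R)$. Take its period $N$ so large that Proposition~\ref{prop:forced} applies with error $\eta/2$. We also require that $r^N$, $C_0r^N$, and the $N$th powers of the multipliers of the three fixed units be smaller than $\eta/(4R)$.

Append to the clock the relays of Lemma~\ref{lem:span}, the unit with self-weight $2\rho$, and the registers of Proposition~\ref{prop:forced}. Connect the registers so that they receive $I(k)+aI'$ when the earlier units follow their periodic orbit. Magnify the coordinates of all units other than these registers. We obtain a cascade with constant inputs $I+aI'$ and largest eigenvalue $2\rho$, whose $N$th iterate satisfies the estimate in~\eqref{eq:goal} with tame orbit segments. Both properties persist under small perturbations.

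\emph{Step 2: The learning rate as parameter.} Remove the inputs, and put the two sources at the head of the cascade. Connect them to the other units by columns $b',b''$ solving
\[
\theta'b'+\theta''b''=I,\qquad\zeta(b'+b'')=I'.
\]
Multiply the whole matrix by $1+\zeta a$. A source with original output $\theta$ now has equilibrium output $(\theta+\zeta a)/(1+\zeta a)$. At equilibrium, the sources therefore deliver exactly
\[
(\theta'+\zeta a)b'+(\theta''+\zeta a)b''=I+aI'.
\]
The other entries of the matrix change by $O(\zeta)$. Fix $\zeta$ small. Then center the coordinates of the sources at their $a$-dependent equilibria and magnify them. We now have the matrix $B$ of a cascade without inputs such that $G^N_{(1+\zeta a)B}$ satisfies the estimate, with tame orbit segments.

\emph{Step 3: Symmetry.} By Lemma~\ref{lem:sym} the same is true for a nearby $\widetilde B$. In the network with matrix $(1+\zeta a)\widehat B$, the states that are constant on each group form an invariant subspace, on which the map is $G_{(1+\zeta a)\widetilde B}$. At such states the derivative preserves perturbations with sum zero on each group. On group $i$ it acts, copy by copy, as the Jacobian of a unit with self-weight $(1+\zeta a)b$ at the state of unit $i$. By tameness, a product of $N$ of these Jacobians has norm less than $\eta/(2R)$, provided that $\zeta$ was taken small enough.

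For each group, choose a basis of the vectors with sum zero and use it for each of $g,m,v$. The same norm bound holds in these coordinates. As we magnify them, the $N$th iterate converges uniformly to the map given by $G^N_{(1+\zeta a)\widetilde B}$ in the old coordinates and by these products in the new ones. This proves~\eqref{eq:goal}.

\emph{Step 4: Conclusion.} Let $f$ be as in the theorem. By the Weierstrass theorem we may assume that it is a polynomial. We need an even iterate, so we introduce
\[
\widetilde f(a,\xi,s)=\bigl((1-s)f(a,\xi)+s\xi,\ 1-s^2\bigr).
\]
Its second iterate in $(\xi,s)$ is $(f(a,\xi)+O(s),O(s^2))$. After we magnify $s$, this is as close as we wish to $(f(a,\xi),0)$ on the polydisc of radius $2$. Apply~\eqref{eq:goal} to the magnified $\widetilde f$, with small error and with $R$ exceeding its supremum on that polydisc by two. Then $G^{2N}_{(1+\zeta a)\widehat B}$ is as close as we wish to $(f(a,\xi),0)$ on the polydisc of radius $2$.

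A holomorphic map bounded by $\eta'$ on this polydisc has $k$th derivative of norm at most $k^k\eta'$ on the unit polydisc, in every dimension. This gives the $C^\ell$ estimate. Finally, define $A$ from $\widehat B$ by~\eqref{eq:B}. Then $h=\rho h_*$, and $G^{2N}_{(1+\zeta a)\widehat B}$ is $F^{2N}_{(1+\zeta a)h}$ in normalized coordinates.
\end{proof}

\section{Period-two motion near the stability threshold}\label{sec:below}

We now show that for RMSProp the margin $\rho_*-1\sim1-\beta$ has the right order. The proof bounds a weighted sum of the squares of $A(x_{k+1}+x_k)$. Symmetry of $A$ gives summation identities, after which each coordinate can be treated separately.

\begin{theorem}[Global period-two behavior]\label{thm:below}
There is an absolute constant $\beta_0<1$ with the following property. Let $\alpha=0$ and $\beta_0\le\beta<1$, let $A$ be an SPD matrix of any size, and let $h\le(1+(1-\beta)/1000)h_*$. Then every orbit satisfies $x_{k+1}+x_k\to0$, and each of its limit points has period at most two.
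\end{theorem}

\begin{proof}
Every orbit is bounded, by~\cite[Theorem~1]{DHSE} for $h<h_*$ and by the trapping theorem of~\cite[Section~4.3]{LMXT} for $h\ge h_*$. Use normalized coordinates, and index the memory so that
\[
v_{k+1}=\beta v_k+\delta s_{k+1},\qquad g_{k+1}+g_k=Bo_k,\qquad o_k=p_kg_k,
\]
where $s_k=g_k^2$, $W_k=\sqrt{v_k}$ and $p_k=1-\theta_k=1/(1+W_k)$. After discarding finitely many steps, and ignoring coordinates that vanish identically, we have $v_k>0$ and $v_k\ge\delta s_k$. In each coordinate put
\begin{gather*}
\Delta_k=g_{k+1}-g_k,\qquad R_k=g_{k+2}-g_k,\qquad D_k=v_{k+1}-v_k,\\
q_k=\frac{p_kp_{k+1}}{W_k+W_{k+1}},\qquad\pi_k=p_k-p_{k+1}=q_kD_k,\qquad E_k=q_kD_k^2 .
\end{gather*}
Since $W_{k+1}\ge\sqrt\beta\,W_k$, we have $p_{k+1}\le\beta^{-1/2}p_k$ and $q_{k+1}\le\beta^{-3/2}q_k$. Sums run over all coordinates and over $k$ up to a finite limit. The symbols $\simeq,\lesssim,\gtrsim$ denote $=,\le,\ge$ up to an additive term bounded independently of this limit. Our goal is to bound $X=\sum p_k\Delta_k^2$.

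\emph{Step 1: Identities.} Since $o_k=B^{-1}(g_{k+1}+g_k)$ and $B$ is symmetric, the sum $\sum\Delta_ko_k$ telescopes. Using $2\Delta_kg_k=s_{k+1}-s_k-\Delta_k^2$, we get
\begin{equation}\label{eq:id1}
X\simeq\sum\pi_ks_{k+1}=\sum\pi_kv_k+\frac1\delta\sum E_k\lesssim\frac1\delta\sum E_k .
\end{equation}
For the last step, $\pi_kv_k\le\int_{v_k}^{v_{k+1}}|p'(v)|\,v\,dv$ with $p(v)=1/(1+\sqrt v)$, and these integrals telescope.

Let $Q=\sum_kR_k^\top B^{-1}R_k$. Symmetry also gives $Q\simeq2\sum\Delta_k(o_{k+1}-o_k)$ and $Q\simeq-2\sum R_ko_k$. Expanding, and summing by parts in the second relation,
\begin{align}
Q&\simeq\sum(p_k+p_{k+1})\Delta_k^2-\sum\pi_k(s_{k+1}-s_k),\label{eq:id2}\\
Q&\simeq\sum p_kR_k^2-\sum\pi_k(s_{k+1}+s_{k+2}).\label{eq:id3}
\end{align}
We have $\delta(s_{k+1}-s_k)=D_k-\beta D_{k-1}$ and $\beta|\pi_kD_{k-1}|\le\sqrt{E_{k-1}E_k}$. So the last sum in~\eqref{eq:id2} is $\gtrsim0$, and $Q\lesssim3X$. Now add~\eqref{eq:id2} and~\eqref{eq:id3}, and use the first relation in~\eqref{eq:id1}. With
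\[
C_k=\frac{\pi_kD_{k+1}-\beta\pi_{k+1}D_k}\delta=\frac{q_k-\beta q_{k+1}}\delta\,D_kD_{k+1},
\]
we obtain
\[
Z:=\sum\bigl(\theta_kR_k^2+\pi_k\Delta_k^2+E_k+C_k\bigr)\simeq\sum R_k^2-2Q\le(\lambda_{\max}(B)-2)\,Q\lesssim0.006\,\delta X .
\]
It suffices to prove $Z\gtrsim0.01\,\delta X$. For small $\delta$ we have $\pi_k\ge\pi_k^+-0.505\,\delta p_k$, where $\pi_k^+=\max(\pi_k,0)$. Also $0.52\sum E_k\gtrsim0.52\,\delta X$ by~\eqref{eq:id1}. So it is enough to show, in each coordinate, that
\begin{equation}\label{eq:scalar}
\sum\bigl(\theta_kR_k^2+\pi_k^+\Delta_k^2+0.005\,\delta p_k\Delta_k^2+0.48E_k+C_k\bigr)\gtrsim0 .
\end{equation}
Only $C_k$ can be negative. Call step $k$ \emph{rising} if $D_k\ge0$ and \emph{falling} otherwise. If steps $k$ and $k+1$ both rise, then $q_{k+1}\le q_k$ and $C_k\ge0$.

\emph{Step 2: Two falling steps.} Here the bound $q_{k+1}\le\beta^{-3/2}q_k$ gives
\[
C_k\ge-\frac{\beta^{1/4}-\beta^{3/4}}\delta\sqrt{E_kE_{k+1}}\ge-\frac12\sqrt{E_kE_{k+1}} .
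\]
An initial run of falling steps contributes a bounded amount, since $\sum|\pi_k|\le1$ on it. Consider any other maximal run $j,j+1,\dots$ of falling steps, and call $j+1,j+3,\dots$ its \emph{marked} steps. Put $y_k=W_k-|g_{k+1}|>0$ on the run. Then
\[
E_k\le2\delta^2\theta_ky_k^2,\qquad W_k-W_{k+1}\ge\delta y_k/2 .
\]
Step $j-1$ rises, so $|g_j|\ge W_j$. It follows that within the run
\[
y_{j+1}\le|R_j|,\qquad y_{k+2}\le(1-\delta/2)\,y_k+|R_{k+1}| .
\]
Since $\theta_k$ decreases along the run, Young's convolution inequality gives
\[
\sum_{\text{marked}}E_k\le2\delta^2(2/\delta)^2\sum_{\text{run}}\theta_kR_k^2=8\sum_{\text{run}}\theta_kR_k^2 .
\]
Use $\frac12\sqrt{EE'}\le0.24E+0.27E'$, with $E'$ belonging to the marked step. The terms $C_k$ within the run are then absorbed by $0.48\sum E_k+0.06\sum_{\text{marked}}E_k$, which is at most $0.48\sum(E_k+\theta_kR_k^2)$.

\emph{Step 3: One rising and one falling step.} Put $v=v_{k+1}$, and let $a\ge a'$ be the numbers $|g_{k+1}|,|g_{k+2}|$ in decreasing order. Then $a'\le\sqrt v\le a$, and
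\[
|D_kD_{k+1}|=\beta^{-1}\delta^2(a^2-v)(v-a'^2)\le4\beta^{-1}\delta^2v\,\Delta_{k+1}^2 .
\]

\emph{Case 1: $a^2\le v/\sqrt\delta$.} Both $q_k$ and $q_{k+1}$ equal $(1+O(\sqrt\delta))\,p_{k+1}\theta_{k+1}/(2v)$. Hence $|C_k|=O(\delta^{3/2})\,p_{k+1}\Delta_{k+1}^2$.

\emph{Case 2: $a^2>v/\sqrt\delta$ and step $k$ falls.} We have $C_k\ge-|\pi_k|a^2$ and $|\pi_k|\le\delta p_{k+1}\theta_{k+1}$. Also $|\Delta_{k+1}|\ge a/2$. Since $v_{k+2}\ge(\beta+\sqrt\delta)v$,
\[
\pi_{k+1}=p_{k+1}\theta_{k+2}(1-W_{k+1}/W_{k+2})\ge\tfrac14\sqrt\delta\,p_{k+1}\theta_{k+1}.
\]
Hence $C_k\ge-16\sqrt\delta\,\pi_{k+1}\Delta_{k+1}^2$.

\emph{Case 3: $a^2>v/\sqrt\delta$ and step $k$ rises.} We have $C_k\ge-\pi_kv\ge-\sqrt\delta\,\pi_ka^2$. If $|g_k|\le a/2$, this is at least $-4\sqrt\delta\,\pi_k\Delta_k^2$. Otherwise $|R_k|\ge a/4$ and $v\le v_k+\delta a^2\le5v_k$. Then $\pi_k\le2\theta_k$, and $C_k\ge-32\sqrt\delta\,\theta_kR_k^2$.

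For $\delta$ below an absolute constant, these errors are absorbed by the remaining terms in~\eqref{eq:scalar}. Thus $X$ is bounded. Since $p_k$ is bounded below, $\Delta_k\to0$, which means $x_{k+1}+x_k\to0$. Then also $v_k-s_k\to0$, so every limit point is fixed by $\sigma\circ F_h$.
\end{proof}

\section{Conclusion}

For a convex quadratic loss, RMSProp with $\beta$ near one has only fixed and period-two limit points until $h/h_*-1$ reaches a constant multiple of $1-\beta$. At a larger constant multiple, it already approximates every smooth dynamical system. The corresponding universality holds for autonomous Adam with any momentum. Tori, multistability and chaos, which were observed numerically in~\cite{LMXT}, are thus instances of a general phenomenon.

The construction gives no useful bound on the dimension, the return time or the size of the basins. It does not validate the particular three-dimensional computations of~\cite{LMXT}, and it says nothing about how common these attractors are among random Hessians. It would be interesting to know whether a fixed dimension suffices to approximate all maps of the plane, and to find the exact ratio $h/h_*$ at which universality begins. We do not claim that this ratio is $\rho_*$.

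\appendix
\section{Zero initial memory}\label{app:zero}

\begin{proposition}[Standard initialization]
Let $\alpha=0$ and $\xi_0\in(-1,1)^n$. In Theorem~\ref{thm:main} we can also arrange that, for some $k_0$ and a nonempty open set of $x_0$, the point $\Lambda_0^{-1}F_h^{k_0}(x_0,0)$ lies within $\eta$ of $(\xi_0,0)$.
\end{proposition}

\begin{proof}
We modify the cascade between Steps 2 and 3 of the proof of Theorem~\ref{thm:main}. The orbit constructed here has $a=0$.

\emph{The sources.} We first check that a source started at $(g,v)=(t,0)$ converges to $(t,t^2)$ if $\theta_0$ is small. Put $X=g^2/t^2-1$ and $Y=(v-g^2)/t^2$. While $|X|\le\frac12$ and $|Y|\le1$, the map has the form
\[
X'=X-tc\,(X+\beta Y),\qquad Y'=\beta Y+tc\,(X+\beta Y),
\]
where the state-dependent factor $c$ lies between two positive absolute constants. For small $t$, the quantity $|X|+\sqrt t\,|Y|$ therefore decreases geometrically from its initial value $\sqrt t$. Choose a large even $k_0$ at which the magnified coordinates of both sources are small.

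\emph{Steering.} Start the other units at $(0,0)$, and let $(g_*,v_*)$ be their state at the point $(\xi_0,0)$. Suitable extra inputs $E_0,\dots,E_{k_0-1}$ make $g_k=0$ for $k\le k_0-2$, then $g_{k_0-1}=\sqrt{v_*/\delta}$, and then $g_{k_0}=g_*$. At time $k_0$ their state is exactly $(g_*,v_*)$.

\emph{Generating the inputs.} After the sources, insert units of self-weight $1$ labeled $*,0,\dots,k_0-1$. Write their states as $(\mu G_j,\mu^2V_j)$ and their outputs as $\mu O_j$. Give each of them the input $\mu o'/\theta'$, where $o'$ is the output of the first source. For $j\ge1$, add $\mu(O_{j-1}-O_*)$ to the input of unit $j$. For a small $c>0$, give the original units other than the sources the extra input $c^{-1}\sum_jE_j(O_j-O_*)$.

In the scaled variables the map extends to $\mu=0$, where $O_j=G_j$. The differences $X_j=G_j-G_*$ then satisfy
\[
X_0'=0,\qquad X_j'=X_{j-1},\qquad G_*'=o'/\theta',\qquad V_j'=\beta V_j+\delta G_j^2 .
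\]
Start with $G_*=1$, $X_0=c$, the other differences zero, and all $V_j=0$. The extra input at time $k$ is $E_k$. At time $k_0$ all differences vanish. Moreover $G_*$ and all $V_j$ are then as close to one as we wish, if $k_0$ is large and $c$ is small.

\emph{The estimate~\eqref{eq:goal}.} Use $8R(G_*-1)$ and $8R(V_j-1)$ as coordinates. At $\mu=0$ they do not affect the original units. Scale the $X_j$ so that their nilpotent shift has small norm, and magnify them. After $N$ steps all the new coordinates are smaller than $\eta$, provided that $N$ and the magnification of the sources were large enough. These two requirements do not depend on $k_0$. The transverse Jacobians of the new units are
\[
\begin{bmatrix}b-1&0\\2\delta G_j&\beta\end{bmatrix},\qquad|G_j|\le2,
\]
and their products decay exponentially, also independently of $k_0$. This replaces tameness for these units.

All of these finite-time estimates persist for small $\mu>0$, and Steps 3 and 4 apply as before. Since $k_0$ is even, we obtain one point $(x_0,0)$ with the stated property. Continuity of $F_h^{k_0}$ gives an open set.
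\end{proof}

\end{document}
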